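# On the Depth of Nearly Cylindrical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cylindrical model, the variational gap has no effect on natural gradient learning with the evidence lower bound (ELBO). A layered network that is cylindrical and represents arbitrary distributions of $n$ visible bits must, however, have at least $n$ layers. This article determines how close to cylindrical such a network can be with $L<n$ layers. We measure the deviation by a number $\tau$. Its square is the worst-case ratio, over all stationary points of the ELBO, between the error of the learned distribution and the variational gap, both taken in their Fisher-Rao form. For $1\ll L\ll n$, we prove that the smallest possible value of $\tau$ is $(2\pi/\ln 2+o(1))/L$. It is attained with $O(n)$ hidden units, and no number of hidden units improves on it. In particular, the influence of the gap can be made arbitrarily small at a depth that does not depend on the dimension.

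**Keywords:** evidence lower bound, variational gap, natural gradient, cylindrical model, depth

## 1. Introduction

Generative networks with hidden units, such as the Helmholtz machine (Dayan et al., 1995) and the variational autoencoder (Kingma and Welling, 2014), are trained with the help of a recognition model. The objective is then the evidence lower bound (ELBO), which differs from the evidence by the *variational gap*. Much effort goes into making this gap small, although a smaller gap need not improve learning (Rainforth et al., 2018).

Ay, van Oostrum and Datar (2025) showed that a gap can also be harmless. If the generative model is *cylindrical* in the sense of Ay (2020), the natural gradient (Amari, 1998) of the ELBO projects onto that of the evidence, whatever the recognition model. They point out that this condition is restrictive and suggest that the effect of the gap remains small for models that are close to cylindrical. Their examples of cylindrical models are the unconstrained model and independence models. Two questions therefore decide how far their explanation reaches.

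1. Can a network that generates many units in parallel be both expressive and close to cylindrical?
2. If so, which of its resources controls the deviation, and at what rate?

We answer both questions for networks of binary units. The deviation is measured by the *defect* $\tau$, the tangent of the largest angle between a horizontal direction and the model. Among all models of depth $L$ that can learn arbitrary distributions of $n$ bits, the smallest defect is
$$
\tau=\frac{2\pi+o(1)}{L\ln 2}\qquad (L\to\infty,\ n/L\to\infty).
$$
The upper bound holds at every point of one explicit model and for every $n$. The lower bound holds for every width, every parametrization and arbitrary skip connections. The order $1/L$ persists as long as $L/n$ stays bounded away from one, while the defect can vanish at $L=n$.

Two other lines of work are close to this problem. For an identifiable model, $\tau^2/(1+\tau^2)$ is the largest fraction of missing information of Dempster et al. (1977). Meng and van Dyk (1997) reduce this fraction within particular families of data augmentations, whereas we minimize it over all layered ones. In the theory of masked diffusion, Lavenant and Zanella (2025) and Chen et al. (2025) study the error caused by $L$ factorized steps; see Chen and Wang (2026) for other diffusions. Their divergence bounds control the *sum* of the visible error and the gap, and are of order $n/L$ for a general target. Our result concerns the share of this sum that becomes visible.

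The construction draws on several known ideas: sampling by hashing (Bellare et al., 2000), the rescaled arrival times of Li and El Gamal (2018), self-normalized selection as a generative model (Lawson et al., 2019), and the fact that a squared sine has the least Fisher information on an interval (see Bickel, 1981). For the lower bound we use uniform distributions on random sets, which also serve as hard instances in Chen and Wang (2026). The main new step is a rigidity statement, similar in spirit to the theorem of Friedgut et al. (2002). Shortly before the visible state is determined, a nearly cylindrical network can use only one unit per layer, however wide it is.

Section 2 describes the networks. Section 3 introduces the defect and shows what it means for learning. Section 4 contains the construction and Section 5 the matching lower bound. Two lemmas are proved in the appendices.

## 2. Layered Networks and the Evidence Lower Bound

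We consider finitely many binary units, divided into $n$ visible units $V$ and hidden units $H$. Let $\mathcal P$ and $\mathcal P_V$ be the sets of strictly positive distributions of joint states $x$ and of visible states $v=x_V$. We write $p_V=\pi_V(p)$ for the visible marginal of $p$.

Let the units be partitioned into non-empty layers $N_1,\dots,N_L$, with the visible units placed anywhere. A *model of depth $L$* is a smooth submanifold $\mathcal M\subseteq\mathcal P$ whose points satisfy
$$
p(x)=\prod_{l=1}^L\ \prod_{i\in N_l}p(x_i\mid x_{N_1},\dots,x_{N_{l-1}}). \tag{1}
$$
The sizes of the layers and the form of the conditional probabilities are unrestricted.

A target $p^*\in\mathcal P_V$ and a recognition model define the distribution $q(x)=p^*(x_V)\,q(x_H|x_V)\in\mathcal P$. The Kullback-Leibler divergence splits as
$$
D(q\|p)=D(p^*\|p_V)+\mathrm{GAP}(q,p). \tag{2}
$$
Up to a common additive constant, $\mathrm{ELBO}(q,p)=-D(q\|p)$ and $\mathrm{EVIDENCE}(p_V)=-D(p^*\|p_V)$.

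Let $U$ be the uniform distribution of visible states. For $0<\eta\le 1/8$, put $\mathcal P_V^\eta=\{r\in\mathcal P_V: r\ge\eta U\}$. Every distribution is within total variation distance $\eta$ of this set.

**Definition 1.** A model $\mathcal M$ is *$\eta$-universal* if

- $d\pi_V$ maps $T_p\mathcal M$ onto $T_{p_V}\mathcal P_V$ for all $p\in\mathcal M$,
- $\pi_V(\mathcal M)\supseteq\mathcal P_V^\eta$, and
- the set $\{p\in\mathcal M:p_V\in\mathcal P^\eta_V\}$ is compact.

The last condition is automatic if $\pi_V$ is injective on $\mathcal M$. We use it only to ensure that a path of visible distributions can be followed without leaving the model.

## 3. The Defect of a Model

We write $\|A\|_p^2=\sum_xA(x)^2/p(x)$ for the Fisher-Rao norm, on $\mathcal P$ and on $\mathcal P_V$, and omit the base point when it is clear. The tangent space $T_p\mathcal P$ is the orthogonal sum of the vertical space $\mathcal V_p=\ker d\pi_V$ and the horizontal space $\mathcal H_p$. The velocity $A=\dot p$ of a curve has the components
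$$
A^{\mathcal H}=\dot p_V(x_V)\,p(x_H|x_V),\qquad A^{\mathcal V}=p_V(x_V)\,\dot p(x_H|x_V), \tag{3}
$$
and $\|A^{\mathcal H}\|=\|d\pi_V A\|$. A model is *cylindrical* in $p$ if $T_p\mathcal M=(T_p\mathcal M\cap\mathcal H_p)\oplus(T_p\mathcal M\cap\mathcal V_p)$.

With $\Pi_p$ the orthogonal projection onto $T_p\mathcal M$, the natural gradients are (Ay et al., 2025)
$$
\mathrm{grad}^{\mathcal M}_p\,\mathrm{ELBO}=\Pi_p(q-p),\qquad
\mathrm{grad}^{\mathcal P_V}_{p_V}\mathrm{EVIDENCE}=p^*-p_V,\qquad
\mathrm{grad}^{\mathcal P}_p\,\mathrm{GAP}=-(q-p)^{\mathcal V}. \tag{4}
$$
We call $\|p^*-p_V\|^2$ and $\|(q-p)^{\mathcal V}\|^2$ the *Fisher-Rao forms* of the visible error and of the gap. As $q\to p$, they agree to second order with twice the two terms on the right of (2).

**Definition 2.** For $B\in d\pi_V(T_p\mathcal M)$, let $B^\uparrow$ be the shortest vector in $T_p\mathcal M$ with $d\pi_VB^\uparrow=B$. The *defect* of $\mathcal M$ is
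$$
\tau(\mathcal M,p)=\max_{B\ne0}\frac{\|(B^\uparrow)^{\mathcal V}\|}{\|B\|},\qquad \tau(\mathcal M)=\sup_{p\in\mathcal M}\tau(\mathcal M,p).
$$

The vectors $B^\uparrow$ form the orthogonal complement of $T_p\mathcal M\cap\mathcal V_p$ in $T_p\mathcal M$. Hence $\tau(\mathcal M,p)=0$ exactly if $\mathcal M$ is cylindrical in $p$. The defect is also the exact measure of the influence of the gap.

**Proposition 3.** *Let $\mathcal M$ be $\eta$-universal, $p\in\mathcal M$ and $\tau=\tau(\mathcal M,p)$.*

**(a)** *For every $q\in\mathcal P$, with $p^*=q_V$,*
$$
\big\|d\pi_V\big(\mathrm{grad}^{\mathcal M}_p\,\mathrm{ELBO}\big)-\mathrm{grad}^{\mathcal P_V}_{p_V}\mathrm{EVIDENCE}\big\|\le\frac{\tau}{\sqrt{1+\tau^2}}\,\|q-p\| .
$$

**(b)** *If $p$ is a stationary point of $\mathrm{ELBO}(q,\cdot)$ on $\mathcal M$, then*
$$
D(p^*\|p_V)\le\|p^*-p_V\|^2\le\tau^2\,\|(q-p)^{\mathcal V}\|^2 .
$$

**(c)** *The constants $\tau/\sqrt{1+\tau^2}$ and $\tau^2$ are attained. If $\tau>0$, there are distributions $q_t\to p$ such that $p$ is a strict local maximizer of $\mathrm{ELBO}(q_t,\cdot)$ and*
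$$
D\big((q_t)_V\,\|\,p_V\big)\big/\,\mathrm{GAP}(q_t,p)\to\tau^2 .
$$

**Proof.** Let $\mathcal W$ be the orthogonal complement of $T_p\mathcal M\cap\mathcal V_p$ in $\mathcal V_p$. The vectors $B^\uparrow$ form the graph of a linear map $R:\mathcal H_p\to\mathcal W$ of norm $\tau$. It follows that $(T_p\mathcal M)^\perp=\{A-R^*A:A\in\mathcal W\}$. Every normal vector $C$ thus satisfies $\|C^{\mathcal H}\|\le\tau\|C^{\mathcal V}\|$, or equivalently $\|C^{\mathcal H}\|\le\tau(1+\tau^2)^{-1/2}\|C\|$. For (a), take $C=(q-p)-\Pi_p(q-p)$. For (b), take $C=q-p$ and use Jensen's inequality in the form
$$
D(p^*\|p_V)\le\ln\big(1+\|p^*-p_V\|^2\big). \tag{5}
$$

For (c), let $\tau>0$, choose a normal vector $C\neq0$ with $\|C^{\mathcal H}\|=\tau\|C^{\mathcal V}\|$, and put $q_t=p+tC$. Then $p$ is stationary for $D(q_t\|\cdot)$ on $\mathcal M$, and the Hessian there tends to the Fisher-Rao metric as $t\to0$. The two terms in (2) are $\frac{t^2}2\|C^{\mathcal H}\|^2+O(t^3)$ and $\frac{t^2}2\|C^{\mathcal V}\|^2+O(t^3)$. ∎

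A uniform bound on the defect controls the whole learning process. By *natural gradient ascent* we mean an absolutely continuous curve over $\mathcal P_V^\eta$ with velocity $\Pi_p(q-p)$. Over the boundary of $\mathcal P_V^\eta$, this velocity is replaced by the nearest vector of $T_p\mathcal M$ whose image does not point outward. The recognition model may depend on time.

**Proposition 4.** *Let $\mathcal M$ be $\eta$-universal and $p^*\in\mathcal P^\eta_V$. Suppose that along natural gradient ascent, $\sum_{x_H}q(x_H|v)^2/p(x_H|v)\le\Gamma$ for all $v$, where $\delta:=\tau(\mathcal M)^2\,\Gamma<1$. Then, for every initial point and all $t>0$,*
$$
D\big(p^*\,\|\,p_V(t)\big)\le-\ln(1-\delta)-\ln\big(1-e^{-t/2}\big).
$$

**Proof.** Put $B=p^*-p_V$ and $\tau=\tau(\mathcal M)$. The vector $\dot p_V$ is the projection of $d\pi_V\Pi_p(q-p)$ onto a convex cone containing $B$. This projection is taken in the norm $A\mapsto\|A^\uparrow\|$, which lies between $\|A\|$ and $\sqrt{1+\tau^2}\,\|A\|$. Proposition 3(a) therefore gives
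$$
\|\dot p_V-B\|^2\le\tau^2\|q-p\|^2\le\delta\,(1+\|B\|^2).
$$
Writing $D=D(p^*\|p_V)$ and using (5), we obtain
$$
\dot D=-\langle B,\dot p_V\rangle\le-\tfrac12\|B\|^2+\tfrac12\|\dot p_V-B\|^2\le-\tfrac12\big((1-\delta)e^{D}-1\big).
$$
Thus $y=e^{-D}$ satisfies $\dot y\ge(1-\delta-y)/2$, so that $y(t)\ge(1-\delta)(1-e^{-t/2})$. ∎

Finally, we need to know how far the posterior has to move when the visible distribution changes by a large amount. Let $d_{\mathrm H}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. For a probability vector $r$ on visible states, write $p[r](x)=r(x_V)\,p(x_H|x_V)$.

**Lemma 5.** *Let $\mathcal M$ be $\eta$-universal, let $0<\lambda\le1$, and let $\bar r,r_0,r_1$ be probability vectors with $r_1\le\kappa r_0$. Assume that $(1-\lambda)\bar r+\lambda r_i\in\mathcal P^\eta_V$ for $i=0,1$. For every $p\in\mathcal M$ with $p_V=(1-\lambda)\bar r+\lambda r_0$, there is $p'\in\mathcal M$ with $p'_V=(1-\lambda)\bar r+\lambda r_1$ and*
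$$
d_{\mathrm H}\big(p[r_1],p'[r_1]\big)\le\tfrac12\,\tau(\mathcal M)\ln(4\kappa).
$$

**Proof.** Put $B=\lambda(r_1-r_0)$, and let $p_t$ be the integral curve of $B^\uparrow$ that starts in $p$. By compactness it exists for $0\le t\le1$. We take $p'=p_1$. The marginal of $p_t$ is at least $\lambda r_t$, where $r_t=(1-t)r_0+tr_1$. Moreover, $r_1\le\kappa_tr_t$ with $\kappa_t=\kappa/(1+t(\kappa-1))$. Since $r_1-r_0=(r_1-r_t)/(1-t)$,
$$
r_1\le\frac{\kappa_t}{\lambda}\,(p_t)_V,\qquad \|B\|^2_{(p_t)_V}\le\lambda\,\frac{\kappa_t-1}{(1-t)^2}.
$$
By (3), the Euclidean speed of $\sqrt{p_t[r_1]}$ is at most
$$
\frac12\sqrt{\frac{\kappa_t}\lambda}\;\|\dot p_t^{\mathcal V}\|\le\frac{\tau(\mathcal M)}2\,\frac{\sqrt{\kappa_t(\kappa_t-1)}}{1-t}.
$$
With $c=\sqrt{1-1/\kappa}$ and $y=\sqrt{1-t}$, the integral of the last fraction over $[0,1]$ is
$$
\int_0^1\frac{2c\,dy}{1-c^2y^2}=\ln\big(\kappa(1+c)^2\big)\le\ln(4\kappa).\qquad∎
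$$

The lemma settles the case of zero defect. Suppose that $\mathcal M$ is universal and cylindrical, and that two visible units $i,j$ share a layer. Take $p\in\mathcal M$ with $p_V=U$. By Lemma 5, the distribution proportional to $p(x)(1+x_ix_j)$ also belongs to $\mathcal M$. In it, $i$ and $j$ are dependent given the earlier layers, contrary to (1). So zero defect requires $L\ge n$. The autoregressive model without hidden units achieves it with $L=n$.

## 4. A Nearly Cylindrical Model of Small Depth

A small defect, in contrast, is possible at a depth that does not grow with $n$.

**Theorem 6.** *There is an absolute constant $C_0$ with the following property. For all $n\ge1$, $0<\eta\le1/8$ and $L>C_0\ln(L/\eta)$, there is an $\eta$-universal model $\mathcal M$ of depth $L$ with at most $3n+7L$ hidden units, on which $\pi_V$ is injective, such that*
$$
\tau(\mathcal M)\le\frac{2\pi}{\big(L-C_0\ln(L/\eta)\big)\ln2}.
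$$

The idea is as follows. The first layer draws a hash function, which singles out a list of candidates for the visible state. The following layers choose one candidate, bit by bit. If the list is long, its total weight hardly fluctuates, so the first layer need not depend on the distribution to be generated. The posterior then has to move only to keep the length of the list between about $1$ and $2^L$. This leaves a window of about $L$ bits over which the movement can be spread.

In this section and in Appendix A, the constants in $O(\cdot)$ are absolute. Put
$$
m=L-3,\qquad b=\lceil6\log_2(L^3/\eta)\rceil,\qquad s=2^{-b/6}\le\eta L^{-3},\qquad\Lambda=m-2b-1.
$$
For large $C_0$, both $L$ and $\Lambda$ are large.

**The window.** Let $k_0(t)=\frac2\Lambda\sin^2\frac{\pi(t-b)}\Lambda$ on $[b,b+\Lambda]$, and $k_0=0$ elsewhere. Let $k$ be the convolution of $k_0$ with a smooth probability density supported in $[0,1]$. Then $k$ is smooth and supported in $[b,m-b]$. For all $t$,
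$$
\sum_{j\in\mathbb Z}k(t-j)=1,\qquad\sum_{j\in\mathbb Z}\frac{k'(t-j)^2}{k(t-j)}\le\frac{4\pi^2}{\Lambda^2}. \tag{6}
$$
Here and below, $0/0=0$. For $k_0$, these relations hold because $\sin^2$ and $\cos^2$ sum to $\Lambda/2$ over $\Lambda$ equally spaced points of a period. They pass to $k$ by linearity and convexity. We also fix a smooth function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[\frac12,\infty)$.

**The parameter.** The model is parametrized by $r\in\Omega=\{r\in\mathcal P_V:r>\eta U/4\}$. All formulas extend smoothly to the compact closure $\overline\Omega$. We append $m$ auxiliary bits to a visible state $v$, obtaining $z\in\{0,1\}^{n+m}$, and put $r(z)=2^{-m}r(v)$.

**The first layer** consists of $3(n+2m)$ fair bits. They are the coefficients of a polynomial of degree at most two over the field with $2^{n+2m}$ elements. Its values at the points $z$, padded with zeros, are uniform and three-wise independent. Let $j_z$ be the position of the first $1$ among the first $n+m$ bits of the value at $z$. The other $m$ bits form the *address* $g_z$. Define
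$$
t_z=-\log_2r(z)-j_z,\qquad w_z=2^{-t_z}k(t_z),\qquad c_z=\vartheta(t_z-m+b),
$$
with $w_z=c_z=0$ if $j_z$ does not exist. Candidates with equal addresses are removed smoothly by setting
$$
C_z=\sum_{y\ne z:\ g_y=g_z}c_y,\qquad W_z=w_z\,\vartheta(C_z)^2,\qquad Z=s+\sum_zW_z .
$$
If $W_z>0$, then $r$ lies in the closed set $K_z=\{r\in\overline\Omega: c_z=1,\ C_z\le\frac12\}$. These sets are disjoint for distinct $z$ with the same address.

**The next $m+1$ layers** have one unit each, so together they can generate any distribution of words of length $m+1$. They generate the word $(1,g)$ with probability $\sum_{z:\,g_z=g}W_z/Z$, and the zero word with probability $s/Z$.

**The last layer** consists of the visible units. Unit $i$ takes the value $1$ with probability $\sin^2\alpha_i$. For each state of the hidden units, $\alpha_i\in[0,\pi/2]$ is a smooth function of $r$, chosen as follows. After a word $(1,g)$, it equals $\pi z_i/2$ near $K_z$ for each $z$ with address $g$, which is possible by disjointness. After a word starting with $0$, it equals $\pi/4$.

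Thus the network selects $z$ with probability $W_z/Z$ and outputs its visible part. With the remaining probability, it outputs a uniform state. Let $\Psi(r)$ be the distribution of the output.

**Lemma 7.** *Let $r\in\overline\Omega$, let a dot denote the derivative in a direction $\dot r$ with $\|\dot r\|_r=1$, and let $\mathbb E$ be the expectation over the first layer. Then*
$$
\mathbb E\sum_z\frac{\dot W_z^2}{W_zZ}\le1+\frac{4\pi^2}{(\Lambda\ln2)^2}+O(L^{-3}), \tag{7}
$$
$$
|\Psi(r)-r|\le O(L^{-3})\,r\quad\text{entrywise},\qquad\|\dot\Psi-\dot r\|_r=O(L^{-3}). \tag{8}
$$

The proof is given in Appendix A.

**Proof of Theorem 6.** The squared Fisher-Rao speed of a layered distribution is the sum of the expected conditional squared speeds of its layers. The first layer contributes nothing. The middle layers contribute the expected variance of the logarithmic derivative of the selected weight, which is at most the left side of (7). The last layer contributes nothing, because $\dot\alpha_i=0$ after every word of positive probability.

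We now make all probabilities positive. Mix the distribution of the middle word with the uniform one, with weight $\zeta>0$, and replace $\alpha_i$ by $(1-\zeta)\alpha_i+\zeta\pi/4$. By convexity, the contribution of the middle layers does not increase. That of the last layer is at most $4\zeta\max\sum_i\dot\alpha_i^2$, which tends to zero uniformly on $\overline\Omega$ as $\zeta\to0$. The output map converges to $\Psi$ in $C^1(\overline\Omega)$. We can therefore fix $\zeta$ such that (8) remains valid for the new output map, again called $\Psi$, and the right side of (7) bounds $\|\dot p_r\|^2$ for the joint distribution $p_r\in\mathcal P$.

Let $\mathcal M=\{p_r:r\in\Omega\}$. For $\rho\in\mathcal P_V$, consider the convex set $\Omega_\rho=\{r\in\Omega:\rho/2\le r\le2\rho\}$. On it, the norms $\|\cdot\|_r$ and $\|\cdot\|_\rho$ agree up to a factor $\sqrt2$. By (8), the map $r\mapsto\rho+r-\Psi(r)$ is a contraction on $\Omega_\rho$ in the norm $\|\cdot\|_\rho$, and every solution of $\Psi(r)=\rho$ lies in $\Omega_\rho$. So $\Psi$ is injective. If $\rho\in\mathcal P_V^\eta$, then $\Omega_\rho$ is compact and is mapped into itself, so a solution exists. By (8), $d\Psi$ is invertible. Hence $\pi_V$ is a diffeomorphism of $\mathcal M$ onto an open set containing $\mathcal P^\eta_V$, and $\mathcal M$ is $\eta$-universal.

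Finally,
$$
1+\tau(\mathcal M)^2=\sup_{r,\dot r}\frac{\|\dot p_r\|^2}{\|\dot\Psi\|^2_{\Psi(r)}}\le1+\frac{4\pi^2}{(\Lambda\ln2)^2}+O(L^{-3}).
$$
This gives $\tau(\mathcal M)\le2\pi/((\Lambda-O(1))\ln2)$, where $\Lambda=L-O(\ln(L/\eta))$. There are $3n+7m+1$ hidden units. ∎

## 5. The Optimal Defect at a Given Depth

Most layers of the model in Section 4 contain a single unit, so one might expect wider layers to do better. The following lemma shows why they do not. For a sample $X$ from $p$, let
$$
\mu_l(v)=p\big(X_V=v\mid X_{N_1},\dots,X_{N_l}\big)
$$
be the prediction of the visible state after $l$ layers. Throughout this section, $a=\lceil\ln^2L\rceil$.

**Lemma 8.** *Fix $0<\gamma<1/4$. Let $\mathcal M$ be a $\frac18$-universal model of depth $L$ with $\tau(\mathcal M)\le10/L$. Let $p\in\mathcal M$ satisfy $U/2\le p_V\le2^{-2a}$. Then, with probability $1-o(1)$ as $L\to\infty$, at least $(1-2\gamma)a$ layers $l$ satisfy*
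$$
L^2\,2^{-a}\le\mu_l(X_V)\le L^{-2}. \tag{9}
$$
*The error term depends only on $L$ and $\gamma$.*

The proof is given in Appendix B. The lemma says that the prediction of the true state crosses the range (9) at a speed of at most about one bit per layer.

**Theorem 9.** *Consider a sequence of $\frac18$-universal models, with arbitrary numbers of hidden units, such that $L\to\infty$ and $L/n\to\xi\in[0,1)$. Then*
$$
\liminf L\,\tau(\mathcal M)\ge\frac4{\ln2}\Big(\arccos\sqrt\xi-\sqrt{\xi(1-\xi)}\Big).
$$
*The right side is positive, and it equals $2\pi/\ln2$ for $\xi=0$.*

We will concentrate the visible distribution on smaller and smaller random sets. If the posterior stayed fixed, each reduction by a factor $2^a$ would make the visible state predictable about $a$ layers earlier. This cannot go on, since there are only $L$ layers, and so the posterior has to move.

**Proof.** Fix $0<\omega<\pi$ and $0<\gamma<1/4$, and put $h=\frac12\tau(\mathcal M)L\ln2$. We show that, for large $L$,
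$$
\frac{n-2a}{L}\,\big((1-3\gamma)\omega-h\big)\le2\tan\frac\omega2. \tag{10}
$$
We may assume that $h<(1-3\gamma)\omega$, which implies $\tau(\mathcal M)\le10/L$. On $[0,L]$ we use the increasing function
$$
\varphi(\theta)=\tan\Big(\omega\Big(\frac\theta L-\frac12\Big)\Big),\qquad\varphi'=\frac\omega L(1+\varphi^2),\qquad|\varphi|\le\tan\frac\omega2 .
$$

Let $S$ be a set of visible states whose size is a power of two, and let $U_S$ be the uniform distribution on $S$. Let $p\in\mathcal M$ have the marginal $(U+U_S)/2$. Note that $p[U_S]\le2p$. A *guessing rule* names a visible state $\hat v_l$ after each layer $l$, as a function of the layers up to $l$. Let $\Theta$ be the number of correct guesses, and define
$$
\Phi(S,p)=\max_{\text{rules}}\ \mathbb E_{p[U_S]}\,\varphi(\Theta).
$$

Suppose that $|S|\ge2^{2a}$, and fix an optimal rule. Choose $S'\subseteq S$ uniformly among the subsets of size $2^{-a}|S|$, and then draw $X$ from $p[U_{S'}]$. Equivalently, draw $X$ from $p[U_S]$, and then choose $S'$ uniformly among those subsets that contain $X_V$. Given $X$, any other state lies in $S'$ with probability at most $2^{-a}$.

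We define a rule for $S'$. It keeps $\hat v_l$ if $\hat v_l\in S'$, and otherwise names a maximizer of $\mu_l$ over $S'$. Every correct guess is kept, so the new count satisfies $\Theta'\ge\Theta$. A layer that satisfies (9) contributes an additional correct guess unless one of the following events occurs.

- The old guess is correct although $\mu_l(\hat v_l)\le L^{-2}$. This has probability at most $L^{-2}$ under $p$, hence at most $2L^{-2}$ here.
- The old guess is wrong and lies in $S'$. This has probability at most $2^{-a}$.
- Another state $v\in S'$ has $\mu_l(v)\ge\mu_l(X_V)\ge L^22^{-a}$. At most $2^aL^{-2}$ states have so large a prediction, so this has probability at most $L^{-2}$.

By Lemma 8 and a union bound over $l$, the variable $\Theta''=\min\{\Theta',\Theta+(1-2\gamma)a\}$ equals $\Theta+(1-2\gamma)a$ with probability $1-o(1)$. Put $Y=1+\mathbb E\varphi(\Theta)^2$. Since $\varphi''=O(L^{-2})$,
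$$
\mathbb E\varphi(\Theta'')=\Phi(S,p)+\frac aL\big((1-2\gamma)\omega Y+o(1)\big),\qquad1+\mathbb E\varphi(\Theta'')^2=Y+o(1). \tag{11}
$$

For each $S'$, Lemma 5 with $\lambda=1/2$ and $\kappa=2^a$ provides $p'\in\mathcal M$ with marginal $(U+U_{S'})/2$ and
$$
d_{\mathrm H}\big(p[U_{S'}],p'[U_{S'}]\big)\le h\,(a+2)/L .
$$
For distributions $P,P'$ at Hellinger distance $d$ and any function $f$, expanding $P'=(\sqrt P+(\sqrt{P'}-\sqrt P))^2$ gives
$$
|\mathbb E_{P'}f-\mathbb E_Pf|\le2d\sqrt{\mathbb E_Pf^2}+d^2\max|f|\le d\,(1+\mathbb E_Pf^2)+d^2\max|f| .
$$
We apply this to $f=\varphi(\Theta'')\le\varphi(\Theta')$ and average over $S'$. With (11) and $Y\ge1$, we obtain, for large $L$,
$$
\mathbb E\,\Phi(S',p')-\Phi(S,p)\ \ge\ \frac aL\Big(\big((1-2\gamma)\omega-h\big)Y-o(1)\Big)\ \ge\ \frac aL\big((1-3\gamma)\omega-h\big).
$$

Some pair $(S',p')$ achieves this increase, and all error terms are uniform in $(S,p)$. Starting from the set of all visible states, we can take at least $(n-2a)/a$ such steps. Since $|\Phi|\le\tan(\omega/2)$, this proves (10).

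Letting $L\to\infty$ and then $\gamma\to0$, we find $\liminf h\ge\omega-2\xi\tan(\omega/2)$. For $\xi>0$, choose $\omega=2\arccos\sqrt\xi$, for which the bound equals $\omega-\sin\omega>0$. For $\xi=0$, let $\omega\to\pi$. ∎

Theorems 6 and 9 together give the main result.

**Corollary 10.** *Let $\tau^*(n,L,\eta)$ be the infimum of the defect over all $\eta$-universal models of depth $L$ with $n$ visible units. Let $L\to\infty$ and $\ln(1/\eta)=o(L)$. If $n/L\to\infty$, then*
$$
L\,\tau^*(n,L,\eta)\ \longrightarrow\ \frac{2\pi}{\ln2}.
$$
*If only $\limsup L/n<1$, then $\tau^*(n,L,\eta)$ is still of exact order $1/L$.*

By Proposition 3, this has a direct meaning for learning when $1\ll L\ll n$. In the model of Section 4, at every stationary point of the ELBO, for every target and every recognition model, the visible error is at most about $82.2/L^2$ times the gap, both in their Fisher-Rao form. Conversely, every universal model of depth $L$ has strict local maxima of the ELBO at which the ratio $D(p^*\|p_V)/\mathrm{GAP}$ is asymptotically at least this large. By Proposition 4, natural gradient ascent in the model of Section 4 reaches the error $O(\Gamma/L^2)$ in time $O(\ln L)$ whenever $\Gamma=o(L^2)$, from any initial point and in any dimension.

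**Remark 11.** Theorem 6 also applies to parametric families. Any submanifold of $\mathcal P_V$ contained in $\mathcal P_V^\eta$ is the visible image of a submodel of $\mathcal M$. Since $\pi_V$ is injective on $\mathcal M$, passing to this submodel does not increase the defect. For fixed $\eta$, every such statistical model therefore has a realization of depth $L$ with defect $O(1/L)$.

**Remark 12.** Three questions remain open. First, the conditional probabilities in Section 4 involve sums over all visible states, and we make no claim of computational efficiency. It would be of interest to know which structured families admit efficient models of small defect. Second, our upper bounds use the Fisher-Rao form of the gap, which can be much larger than $\mathrm{GAP}$ when $q$ is far from $p$. We do not know the best bound in terms of $\mathrm{GAP}$ alone. Third, for $0<\xi<1$ we have determined the order of the optimal defect, but not its constant.

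## Appendix A. Proof of Lemma 7

Write $\dot r(z)=r(z)f_z$, so that $\sum_zr(z)f_z=0$ and $\sum_zr(z)f_z^2=1$. Put $I=4\pi^2/(\Lambda\ln2)^2$. We have
$$
w_z=r(z)2^{j_z}k(t_z),\qquad\dot w_z=r(z)f_z\,2^{j_z}\Big(k(t_z)-\frac{k'(t_z)}{\ln2}\Big).
$$
The variable $j_z$ takes the value $j\in\{1,\dots,n+m\}$ with probability $2^{-j}$. Since $m\le-\log_2r(z)\le n+m+b$, this range contains every integer $j$ with $k(-\log_2r(z)-j)\neq0$. By (6) and the derivative of its first identity,
$$
\mathbb Ew_z=r(z),\qquad\mathbb E\dot w_z=r(z)f_z,\qquad\mathbb E\frac{\dot w_z^2}{w_z}\le(1+I)\,r(z)f_z^2. \tag{12}
$$
In particular, $\mathbb E|\dot w_z|=O(r(z)|f_z|)$. Moreover, $r(z)\le s^6$, $w_z\le2^{-b}=s^6$ and $|\dot w_z|=O(s^6|f_z|)$.

Both $c_z$ and $\dot c_z=O(|f_z|)$ vanish unless $t_z\le m-b+1$. This event has probability at most $2^{m+2}s^6r(z)$.

Fix $z$, and let $\mathbb E_z$ be the expectation given the hash value of $z$. The other hash values are then uniform and pairwise independent. Hence
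$$
\mathbb E_zC_z=O(s^6),\qquad\mathbb E_z\dot C_z^2=O(s^6). \tag{13}
$$
With $F_z=1+|f_z|$, the bounds above also give
$$
\sum_y\mathbb E_zw_y\le2,\qquad\sum_y\mathbb E_z|\dot w_y|=O(F_z),
$$
$$
2^{-m}\sum_y\mathbb E_zc_y=O(s^6),\qquad2^{-m}\sum_y\mathbb E_z|\dot c_y|=O(s^6F_z).
$$
For $y\ne y'$, the variables $j_y$, $j_{y'}$ and the event $\{g_y=g_{y'}\}$ are independent under $\mathbb E_z$, and the event has probability $2^{-m}$. Since $|w_y-W_y|=O(w_yC_y)$ and $|\dot w_y-\dot W_y|=O(|\dot w_y|C_y+w_y|\dot C_y|)$, it follows that
$$
\mathbb E_z\sum_y|w_y-W_y|=O(s^6),\qquad\mathbb E_z\sum_y|\dot w_y-\dot W_y|=O(s^6F_z).
$$
By pairwise independence, (12) and $w_y\le s^6$, the sums $\sum_{y\ne z}w_y$ and $\sum_{y\ne z}\dot w_y$ have variance $O(s^6)$. Their means are $1-r(z)$ and $-r(z)f_z$. Therefore
$$
\mathbb E_z|Z-1-s|=O(s^3),\qquad\mathbb E_z|\dot Z|=O(s^3F_z).
$$
Let $G_z=\vartheta(C_z)^2/Z$. Using $Z\ge s$ and (13), we conclude that
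$$
\mathbb E_z|Z^{-1}-1|=O(s),\qquad\mathbb E_z|G_z-1|=O(s),\qquad\mathbb E_z|\dot G_z|=O(sF_z). \tag{14}
$$

Where $W_z>0$, we have $|\dot W_z|/\sqrt{W_z}\le|\dot w_z|/\sqrt{w_z}+O(\sqrt{w_z}\,|\dot C_z|)$. By Minkowski's inequality and (12)–(14), the square root of the left side of (7) is at most
$$
\sqrt{(1+I)(1+O(s))}+O(s^{5/2}).
$$
This proves (7).

The state $z$ is selected with probability $\mathbb E[w_zG_z]$. By (12) and (14), this equals $r(z)(1+O(s))$, and its derivative equals $r(z)(f_z+O(sF_z))$. Summing over $z$, we see that the probability of the zero word and its derivative are $O(s)$. That word produces the output distribution $U\le4r/\eta$. Since $\sum_zr(z)F_z^2\le4$ and $s/\eta\le L^{-3}$, both estimates in (8) follow. ∎

## Appendix B. Proof of Lemma 8

Here the constants in $O(\cdot)$ depend only on $\gamma$. Put
$$
\varepsilon=a^2/L^2,\qquad\beta=\gamma/200,\qquad\sigma=10^{-6}\beta^2 .
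$$
For a function $w$ of the visible state, write $\mu(w)=\sum_v\mu(v)w(v)$. A subset $I\subseteq N_l$ is *predictable* if it is determined by the states of the earlier layers. We write $\mu_{l,I}$ for the conditional distribution of $X_V$ given the earlier layers and $X_I$.

**Step 1: approximate factorization.** Let $0\le w\le2^{a+1}$ and $p_V(w)\le2$. Let each layer be partitioned predictably into three parts $I_1,I_2,I_3$, possibly empty. We claim that, with probability $1-O(\varepsilon)$,
$$
\left|\ln\frac{1+\mu_l(w)}{1+\mu_{l-1}(w)}-\sum_{k=1}^3\ln\frac{1+\mu_{l,I_k}(w)}{1+\mu_{l-1}(w)}\right|\le\sigma\qquad\text{for all } l. \tag{15}
$$

Let $p^w=p\,(1+w)/(1+p_V(w))$. Its marginal is at least $U/6$. Lemma 5 with $\lambda=1$ gives $p'\in\mathcal M$ with $d_{\mathrm H}(p',p^w)^2=O(\varepsilon)$. Let $R_l$ and $R_{l,I}$ be the likelihood ratios of $p'$ to $p^w$ for the variables observed in $\mu_l$ and $\mu_{l,I}$.

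The corresponding likelihood ratios of $p'$ to $p$ are $R\,(1+\mu(w))/(1+p_V(w))$. Both $p$ and $p'$ satisfy (1), so the logarithmic increment of this ratio over a layer is the sum of its increments over the three parts. The left side of (15) thus equals
$$
\Big|\ln R_l+2\ln R_{l-1}-\sum_k\ln R_{l,I_k}\Big| .
$$
For each $k$, the sequence $R_0,R_{1,I_k},R_1,R_{2,I_k},\dots$ is a martingale under $p^w$. So $(\sqrt R-1)^2$ is a submartingale with final mean $O(\varepsilon)$. By Doob's maximal inequality, all these ratios satisfy $|\ln R|\le\sigma/6$ outside an event of $p^w$-probability $O(\varepsilon)$. The claim follows from $p\le3p^w$.

**Step 2: random probes.** A *probe* is a random function $u=2^j\mathbf 1_T$, independent of $X$. Here $j$ is uniform in $\{1,\dots,a\}$, and $T$ contains each visible state independently with probability $2^{-j-1}$. Given $j$, the variable $p_V(u)$ has mean $1/2$ and variance at most $2^{a-1}\max p_V\le2^{-a-1}$. Hence $p_V(u)\le1$ with probability $1-O(\varepsilon)$.

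Reveal all probes first, and then each layer in two stages, beginning with a predictable subset. The conditional expectation of $u(X_V)$ is a non-negative martingale $M$. Call a stage a *jump* if $M$ starts it at a value at most $4$ and changes by at least $\beta$ in absolute value. Suppose that each event $E_l$ is determined by the end of layer $l$ and implies a jump in that layer. Then
$$
\sum_l\Pr(E_l)=O\Big(\Pr\Big(\bigcup_lE_l\Big)\Big). \tag{16}
$$
Indeed, $e^{-y}-1+y$ is non-negative, and at least $\beta^2/3$ for $|y|\ge\beta$. At each stage, the conditional expected increase of $e^{-M}\in[0,1]$ is therefore at least $e^{-4}\beta^2/3$ times the conditional probability of a jump. After the first layer in which $E_l$ occurs, the conditional expected number of further jumps is at most $3e^4/\beta^2$.

**Step 3: one distinguished unit per layer.** We say that $I\subseteq N_l$ *moves* $u$ if $\mu_{l-1}(u)\le4$ and $|\mu_{l,I}(u)-\mu_{l-1}(u)|\ge\beta$. Let $\rho_l(I)$ be the probability of this event, over $u$ and $X_I$, given the earlier layers. Order the units of each layer, and define
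$$
\theta_l=\max_{I}\sqrt{\rho_l(I)\,\rho_l(N_l\setminus I)},
$$
where $I$ runs through the initial segments of $N_l$. Let $I_l$ be a maximizer and $J_l$ its complement. Both are predictable.

For independent probes $u,u'$, let $E_l$ be the event that $I_l$ moves $u$ and $J_l$ moves $u'$. By (1), $\Pr(E_l)=\mathbb E\theta_l^2$. With probability $1-O(\varepsilon)$, relation (15) holds for the partitions $(I_l,J_l)$ and for $u$, $u'$, $u+u'$ and their halves. We show that no $E_l$ occurs in that case.

Suppose that $E_l$ occurs. Then there is $w\in\{u,u',u+u'\}$ for which $y_0=\mu_{l-1}(w)$, $y_1=\mu_{l,I_l}(w)$ and $y_2=\mu_{l,J_l}(w)$ satisfy
$$
y_0\le8,\qquad|y_1-y_0|\ge\beta/2,\qquad|y_2-y_0|\ge\beta/2 .
$$
Indeed, if neither $u$ nor $u'$ has this property, then their sum does. For $t=1,2$, relation (15) for $w/t$ says that $t+\mu_l(w)$ agrees, up to a factor in $[e^{-\sigma},e^\sigma]$, with
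$$
\frac{(t+y_1)(t+y_2)}{t+y_0}=t+y_1+y_2-y_0+\frac{(y_1-y_0)(y_2-y_0)}{t+y_0}.
$$
Subtracting the two relations gives
$$
\frac{|y_1-y_0|\,|y_2-y_0|}{(1+y_0)(2+y_0)}\le6\sigma(1+y_1)(1+y_2).
$$
But $|y_k-y_0|/(1+y_k)\ge\beta/19$ for $k=1,2$, and $(1+y_0)(2+y_0)\le90$. This yields $\beta^2\le361\cdot540\,\sigma$, a contradiction.

By (16), $\mathbb E\sum_l\theta_l^2=O(\varepsilon)$. The Cauchy-Schwarz inequality gives
$$
\mathbb E\sum_l\theta_l=O\big(a/\sqrt L\big). \tag{17}
$$
Let $i_l$ be the first unit $i$ of $N_l$ with $\rho_l(\{i':i'\le i\})>\theta_l$, or the last unit if there is none. It is predictable, and the definition of $\theta_l$ implies
$$
\rho_l(\{i:i<i_l\})\le\theta_l,\qquad\rho_l(\{i:i>i_l\})\le\theta_l. \tag{18}
$$

**Step 4: the other units do not raise the prediction.** Put $\nu_l=\mu_{l,\{i_l\}}$, and consider the event
$$
D_l=\big\{\mu_{l-1}(u)\le4,\ \ \nu_l(u)\le4,\ \ |\mu_l(u)-\nu_l(u)|\ge\gamma/4\big\}.
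$$
Suppose that (15) holds for $u$ and the partition into $\{i_l\}$ and the two sets in (18), and that neither of these two sets moves $u$. Then the first two conditions in $D_l$ imply
$$
|\mu_l(u)-\nu_l(u)|\le5(e^{3\beta}-1)<\gamma/4,
$$
so $D_l$ does not occur. By (17) and (18), $\Pr(\bigcup_lD_l)=O(a/\sqrt L)$. If $i_l$ is revealed first, $D_l$ implies a jump in the second stage of layer $l$. So (16) gives
$$
\sum_l\Pr(D_l)=O\big(a/\sqrt L\big). \tag{19}
$$

Now define
$$
B_l=\big\{v:\ \mu_l(v)>2^{-a},\ \ \mu_l(v)>(1+\gamma)\max\{\mu_{l-1}(v),\nu_l(v)\}\big\}.
$$
We claim that
$$
\Pr(D_l\mid X)\ge\frac{\mu_l(B_l)}{16a}. \tag{20}
$$
Fix $X$ and $j$, and let $B=\{v\in B_l:2^{-j}<\mu_l(v)\le2^{1-j}\}$, so that $|B|\le2^j$. Let $u_0$ be the part of $u$ supported outside $B$. By Markov's inequality, $\mu_{l-1}(u_0)\le2$ and $\nu_l(u_0)\le2$ hold together with probability at least $1/2$. Fix such a $u_0$.

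Adding $2^j\mathbf 1_{\{v\}}$ for one $v\in B$ raises each of these two values by at most $2$. It raises $\mu_l(u)-\nu_l(u)$ by at least $\gamma/(1+\gamma)\ge\gamma/2$. Hence either $D_l$ occurs when $T\cap B$ is empty, or it occurs whenever $T\cap B$ is a single point. The first of these events has probability at least $1/2$. The second has probability at least $|B|2^{-j-2}\ge\mu_l(B)/8$. So $\Pr(D_l\mid X,j)\ge\mu_l(B)/16$, and averaging over $j$ proves (20).

The set $B_l$ is determined by the first $l$ layers, so $\Pr(X_V\in B_l)=\mathbb E\mu_l(B_l)$. By (19) and (20), $X_V$ lies in none of the sets $B_l$ with probability $1-O(a^2/\sqrt L)$.

**Step 5: counting bits.** Let $G_l$ be the reciprocal of the conditional probability of the realized state of unit $i_l$, given the earlier layers. Then $G_l\ge1$ and $\nu_l\le G_l\,\mu_{l-1}$. The conditional mean of $G_l$ is $2$. By Markov's inequality and a union bound, with probability at least $1-1/L$,
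$$
G_{l+1}\cdots G_{l'}\le L^3\,2^{l'-l}\qquad\text{for all } 0\le l<l'\le L.
$$
Assume that this holds and that $X_V$ lies in no $B_l$.

Let $l'$ be the first index with $\mu_{l'}(X_V)>L^{-2}$, and let $l$ be the last index before $l'$ with $\mu_l(X_V)<L^22^{-a}$. For large $L$ both exist, since $\mu_0(X_V)\le2^{-2a}$ and $\mu_L(X_V)=1$. Every layer strictly between them satisfies (9). For $l<k\le l'$ we have $\mu_k(X_V)>2^{-a}$, and therefore $\mu_k(X_V)\le(1+\gamma)G_k\,\mu_{k-1}(X_V)$. Multiplying these inequalities gives
$$
2^aL^{-4}\le L^3(2+2\gamma)^{l'-l}.
$$
Since $\log_2(2+2\gamma)\le1+\frac32\gamma$ and $a/\ln L\to\infty$, we obtain $l'-l-1\ge(1-2\gamma)a$ for large $L$. ∎
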